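# ON THE SMALLEST ERROR OF KERNEL DENSITY ESTIMATORS UNDER ARBITRARY GAUSSIAN SERIAL DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## Summary

We ask whether correlation in a scalar Gaussian series can make a kernel density estimator much more accurate than it is under independence. For a bounded kernel that is nonnegative or has compact support, and every small nonrandom bandwidth, the mean absolute error is shown to be at least a constant multiple of the independent-sample rate. This holds for every sample size and correlation matrix, at each point other than the two inflection points of the density. At those points the bound is proved for absolute moments of any order exceeding one. For a stationary series whose autocorrelations tend to zero, and under a mild bandwidth condition, a convolution theorem gives the sharp asymptotic bound at every point.

*Key words and phrases:* Gaussian time series, density estimators, finite-sample properties, mean absolute error, Riesz transforms, convolution theorem.

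## 1. Introduction

From scalar observations $X_1,\dots,X_T$ with common density $f$, form the estimator

$$f_T=f_T(z)=(TH)^{-1}\sum_{t=1}^T K(X_t),\qquad K(x)=k((x-z)/H),$$

where $H>0$ is nonrandom. We assume

**A1.1** $k$ is bounded and integrable, and $\int k(u)\,du=1$.

**A1.2** $X_1,\dots,X_T$ are jointly Gaussian with means 0 and variances 1.

Thus $f$ is the standard normal density, whose distribution function we call $\Phi$. The correlations $\rho_{st}$ are unrestricted, and their matrix may be singular.

Robinson ([16], Section 4) pointed out that the covariances between the $K(X_t)$ might have a negative sum, so that dependence would be an advantage. From a calculation with Gaussian pairs he judged this unlikely. Our question is whether any choice of the $\rho_{st}$, even one tailored to $T$, $H$ and $z$, can make the *absolute error* of smaller order than $(TH)^{-1/2}$.

No calculation with pairs can decide this. Let $U_1,U_2$ be independent and uniform on $[0,1]$, and put

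$$X_t=\Phi^{-1}(U_1+tU_2 \bmod 1). \tag{1.1}$$

This series is stationary and pairwise independent (cf. [10], [11]). Its bivariate distributions, and hence $\operatorname{Var}f_T$, are exactly those of Gaussian white noise. Yet for the uniform kernel used in [16], the Erdős–Turán inequality [12] gives, for $T\ge2$,

$$E|f_T-Ef_T|\le \frac C{TH}\Big(1+\sum_{j=1}^T\frac1j\,E\Big|\sum_{t=1}^Te^{2\pi ijtU_2}\Big|\Big)\le \frac{C\log^2T}{TH}.$$

With $H=T^{-1/3}$ the mean absolute error is $O(T^{-2/3}\log^2T)$, instead of the usual $T^{-2/5}$. The variance is produced by rare samples.

We show that joint Gaussianity rules this out. For kernels that are nonnegative or compactly supported, Theorem 3.1 gives

$$E|f_T-f(z)|\ge c\min\{1,(TH)^{-1/2}\}$$

for $z\ne\pm1$, all $T$ and all small $H$, with $c$ independent of the correlations. At $z=\pm1$ it gives the same bound in $L_r$ for each $r>1$. For nonnegative kernels it follows that no Gaussian dependence and no nonrandom bandwidth can improve on the order $T^{-2/5}$ of the mean integrated absolute error. Theorem 4.1 treats a fixed stationary series whose autocorrelations tend to zero, however slowly or irregularly. If $TH\to\infty$ and $H^2\log T\to0$, the standardized error is approximately its independent-sample normal limit plus an independent term.

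The earlier work known to us is of three kinds.

- **Squared error.** Finite-sample calculations for autoregressions and moving averages are in [8], [17], and expansions for functions of Gaussian processes are in [4], [7]. Lower bounds for a variance under arbitrary Gaussian dependence follow from the positivity of Hermite components, an idea used for zeros of Gaussian processes in [13].
- **Absolute error.** The $T^{-2/5}$ lower bound for independent data is due to [6].
- **Limit distributions.** Under long memory, [5], [9], [18] show that either a normal term or a low-order term dominates, according to the bandwidth. These results assume regularly varying autocorrelations or a linear representation.

We know of no earlier lower bound of order $(TH)^{-1/2}$ for a moment below the second that holds for all correlations.

The proof of Theorem 3.1 rests on one observation. Up to a controlled remainder and a sign, the second-order Gaussian Riesz transform of a sum of nonnegative kernels is a sum of nonnegative definite matrices, and these cannot cancel. We combine this with a dimension-free weak-type inequality of Chen, Chewi, Lu and Zhang [3].

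## 2. Some Gaussian inequalities

Write $X_t=v_t'G$, where $G$ is standard normal in $R^T$ and the $v_t$ are unit vectors with $v_s'v_t=\rho_{st}$. Let $\|\cdot\|$ be the Euclidean norm of a vector, matrix or array, and $\|Y\|_r=(E\|Y\|^r)^{1/r}$. The letters $c,C$ denote generic positive constants, and $\int b$ is a Lebesgue integral. Put

$$F[b]=\sum_{t=1}^T\{b(X_t)-Eb(X_t)\},\qquad S_n=\sum_{s,t=1}^T\rho_{st}^n ,$$

so that $f_T-Ef_T=F[K]/(TH)$.

Let $e_n$ be the orthonormal Hermite polynomials and $b_n=E\,b(X_1)e_n(X_1)$. The components $b_n\sum_te_n(X_t)$, $n\ge1$, of $F[b]$ are orthogonal, with variances $b_n^2S_n$. If $n$ is even and $j\ge n$, then $0\le S_j\le S_n$. Cramér's inequality ([1], 22.14.17) gives $|e_nf|\le1$, and $e_nf$ is uniformly continuous. Hence

$$|b_n|\le\int|b|,\qquad \sup_z|K_n/H-e_n(z)f(z)|\to0\quad\text{as } H\to0. \tag{2.1}$$

For a nonconstant polynomial $Q$ in $G$ of degree at most $n$, hypercontractivity [14] and the Carbery–Wright inequality [2] give

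$$E|Q|\ge c_n\|Q\|_2,\qquad \sup_xP\{|Q-x|\le\varepsilon(\operatorname{Var}Q)^{1/2}\}\le C_n\varepsilon^{1/n}, \tag{2.2}$$

where $c_n\le1$ and $C_n$ depend only on $n$.

Let $D$ denote the gradient and $L=\Delta-x'D$ the Ornstein–Uhlenbeck operator. Its semigroup

$$P_\tau F(x)=EF\big(e^{-\tau}x+(1-e^{-2\tau})^{1/2}G\big)$$

contracts every $L_r$, $r\ge1$, and multiplies the Hermite component of order $n$ by $e^{-n\tau}$. We use the same symbols in one dimension, so that $P_\tau F[b]=F[P_\tau b]$. Define

$$RF=D^2(-L)^{-1}(F-EF),$$

acting entry by entry on arrays. On the component of order $n$, $R$ multiplies the squared $L_2$ norm by $(n-1)/n$, so $R$ contracts $L_2$. Meyer's inequality ([14], Section 1.5), which extends to arrays by Gaussian randomization, states that

$$\|RF\|_r\le C_r\|F\|_r,\qquad 1<r<\infty, \tag{2.3}$$

with $C_r$ depending only on $r$. For $r=1$ we use the dimension-free weak-type bound of [3], Theorem 3.3. For completeness we include a proof, by the obstacle method of [15].

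**LEMMA 2.1.** *If $F=F(G)$ is real, $EF=0$ and $EF^2<\infty$, then $P(\|RF\|>a)\le2E|F|/a$ for all $a>0$.*

PROOF. For $\varepsilon>0$ let $w$ minimize the continuous, coercive, strictly convex functional

$$\tfrac12E(\|Dw\|^2+\varepsilon w^2)-EFw+aE|w|$$

on the Gaussian Sobolev space $W^{1,2}$. Then $(\varepsilon-L)w=F-g$, where $|g|\le a$ and $g=a\operatorname{sgn}w$ on $B=\{w\ne0\}$. In particular $w\in W^{2,2}$.

The gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this twice gives $Dw=0$ and $D^2w=0$, and so $g=F$, almost everywhere off $B$. Testing the equation against $w(w^2+\delta)^{-1/2}$ and letting $\delta\to0$ gives $aP(B)\le E|F|I_B$. Hence $Eg^2\le aE|g|\le aE|F|$.

Off $B$ we have $D^2(\varepsilon-L)^{-1}F=D^2(\varepsilon-L)^{-1}g$, and the latter has second moment at most $Eg^2$. Therefore

$$P(\|D^2(\varepsilon-L)^{-1}F\|>a)\le P(B)+a^{-2}Eg^2\le2E|F|/a .$$

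Finally $D^2(\varepsilon-L)^{-1}F\to RF$ in $L_2$ as $\varepsilon\to0$. ∎

The next lemma computes the transform of a kernel sum.

**LEMMA 2.2.** *Let $b$ be bounded and Lebesgue integrable. For $j=1,2$,*

$$R^jF[b]=(-1)^j\sum_tb(X_t)v_t^{\otimes2j}+\Gamma_j,\qquad E\|\Gamma_j\|^2\le16\Big(\int|b|\Big)^2S_{2j}. \tag{2.4}$$

PROOF. In one dimension let $p=Eb(X_1)$ and $u=(-L)^{-1}(b-p)$. Then $Rb=u''=-b+b^*$, where $b^*(x)=p+xu'(x)$. Integrating $(fu')'=-f(b-p)$ gives

$$b^*(x)=\int b(y)f(y)\Big[1-\frac{x\{I(y\le x)-\Phi(x)\}}{f(x)}\Big]dy .$$

For $|x|>|y|$ the bracket lies in $[0,1]$, by Mills' inequality. For $|x|\le|y|$ its modulus is at most $1+|y|/f(x)$. Its norm in $L_2(f(x)dx)$ is therefore at most $1+\{2|y|^3/f(y)\}^{1/2}$. By Minkowski's inequality,

$$\|b^*(X_1)\|_2\le\int|b(y)|\big[f(y)+\{2|y|^3f(y)\}^{1/2}\big]dy\le2\int|b| .$$

Also $R^2b=b+b^{**}$, where $b^{**}=Rb^*-b^*$ has $L_2$ norm at most $4\int|b|$.

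Since the $v_t$ are unit vectors, $R^jF[b]=\sum_t(R^jb)(X_t)v_t^{\otimes2j}$. It remains to note that, for $\psi=b^*$ or $b^{**}$,

$$E\Big\|\sum_t\psi(X_t)v_t^{\otimes2j}\Big\|^2=\sum_{s,t}\rho_{st}^{2j}E\psi(X_s)\psi(X_t)\le S_{2j}E\psi(X_1)^2 .\qquad∎$$

When $S_{2j}$ is too large for (2.4) to be useful, we use the following bound instead.

**LEMMA 2.3.** *Let $b$ be bounded, $M=\int|b|<\infty$, $n\ge2$ even and $0<\gamma\le1$. If $|b_n|\ge\gamma M$, then $E|F[b]|\ge cMS_n^{1/2}$, where $c$ depends only on $n$ and $\gamma$.*

PROOF. Put $e^{-\tau}=\theta=c_n\gamma/4$, and let $Q$ be the sum of the components of $P_\tau F[b]$ of order at most $n$. By (2.2) and (2.1),

$$E|Q|\ge c_n\theta^n\gamma MS_n^{1/2}=4\theta^{n+1}MS_n^{1/2},\qquad \|P_\tau F[b]-Q\|_2\le2\theta^{n+1}MS_n^{1/2}.$$

Hence $E|F[b]|\ge E|P_\tau F[b]|\ge2\theta^{n+1}MS_n^{1/2}$. ∎

## 3. Finite-sample lower bounds

The following assumption admits higher-order kernels as well as the uniform and Gaussian ones.

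**A3.1** Either (a) $k\ge0$; or (b) $k$ has compact support.

**THEOREM 3.1.** *Let A1.1, A1.2 and A3.1 hold, and let $J\subset R$ be compact.*

(i) *If $J$ contains neither $1$ nor $-1$, there are $c,H_0>0$, depending only on $k$ and $J$, such that*

$$E|f_T-Ef_T|\ge c\big[\min\{1,(TH)^{-1/2}\}+T^{-1}S_2^{1/2}\big] \tag{3.1}$$

*for all $T\ge1$, $H\le H_0$, $z\in J$ and all correlation matrices.*

(ii) *For any $J$ and $r>1$ there are $c,H_0>0$, depending only on $k$, $J$ and $r$, such that in the same range*

$$\|f_T-Ef_T\|_r\ge c\big[\min\{1,(TH)^{-1/2}\}+T^{-1}S_4^{1/2}\big]. \tag{3.2}$$

*On halving $c$, one may replace $Ef_T$ by $f(z)$ or any other constant.*

PROOF. The last assertion follows from $\|Y-EY\|_r\le2\|Y-x\|_r$. We treat the two cases together, taking $j=1$ and $r=1$ in (i), and $j=2$ in (ii). The value of $H_0$ is reduced as needed.

*Step 1: large correlations.* The zeros of $e_2$ are $\pm1$, and $e_4$ does not vanish there. By (2.1), $|K_2|\ge cH$ in case (i), and $\max(|K_2|,|K_4|)\ge cH$ in case (ii). Since $S_2\ge S_4$, Lemma 2.3 gives

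$$E|F[K]|\ge cHS_{2j}^{1/2}. \tag{3.3}$$

This supplies the second term in (3.1) and (3.2). For any fixed $c_0>0$ it also supplies the first when $HS_{2j}>c_0T$. It remains to prove, for a suitable $c_0$, that

$$\|F[K]\|_r\ge c\min\{TH,(TH)^{1/2}\}\qquad\text{if } HS_{2j}\le c_0T. \tag{3.4}$$

*Step 2: reduction to a nonnegative function.* We find a bounded $b\ge0$ such that $\|F[b]\|_r\le\|F[K]\|_r$ and

$$\int b\le BH,\qquad p=Eb(X_1)\ge H/B,\qquad E\,b(X_1)I\{b(X_1)\le\eta\}\le p/16, \tag{3.5}$$

where $B,\eta>0$ depend only on $k$ and $J$.

Under A3.1(a) take $b=K$. Then $\int b=H$, and the bound on $p$ follows from (2.1) with $n=0$. The last expectation is at most $H\int kI(k\le\eta)$, and this integral tends to zero with $\eta$.

Under A3.1(b) let $k$ vanish outside $[-d,d]$. Fix $\varepsilon>0$ such that $(e^{2d\varepsilon}-1)\int|k|\le1$, and put

$$\beta=\varepsilon^2/H^2,\qquad b=\beta(\beta-L)^{-1}K=\int_0^\infty\beta e^{-\beta\tau}P_\tau K\,d\tau .$$

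Then $b$ is bounded, $\|F[b]\|_r\le\|F[K]\|_r$ and $p=EK(X_1)$. Since $\int|P_\tau K|\le e^\tau\int|K|$, we have $\int|b|\le2H\int|k|$ once $\beta\ge2$.

To see that $b\ge0$, consider

$$\psi(x)=\int_0^\infty s^{\beta-1}e^{sx-s^2/2}ds .$$

This function is positive, increasing and log-convex, and $L\psi=\beta\psi$. Thus $q=\psi'/\psi$ satisfies $q^2-xq=\beta-q'\le\beta$, whence $0\le q\le\beta^{1/2}+|x|$. Variation of constants gives $b(x)=\int\kappa(x,y)K(y)dy$, where $\kappa(x,y)$ is a positive constant times

$$\psi(\min(x,y))\,\psi(-\max(x,y))\,f(y).$$

It follows that $|\partial_y\log\kappa|\le\beta^{1/2}+2|y|$. For small $H$ and $|y-z|\le dH$ we therefore have $|\log\{\kappa(x,y)/\kappa(x,z)\}|\le2d\varepsilon$, for every $x$. Consequently

$$b(x)\ge H\kappa(x,z)\Big\{1-(e^{2d\varepsilon}-1)\int|k|\Big\}\ge0 .$$

For the last condition in (3.5), note that the transition $P_\tau$ started from $y$ has mean squared displacement at most $\tau(y^2+2)$. Self-adjointness of $P_\tau$ and Chebyshev's inequality give, for $d'>d$,

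$$E\,b(X_1)I(|X_1-z|>d'H)\le CH\varepsilon^{-2}(d'-d)^{-2}.$$

The region $|X_1-z|\le d'H$ contributes at most $2\eta d'H$ to the last expectation in (3.5). Choosing $d'$ large and then $\eta$ small establishes (3.5).

*Step 3: small correlations.* Put $\lambda=Tp\ge TH/B$. If $E|F[b]|>\lambda/4$, then (3.4) holds. Otherwise Markov's inequality and (3.5) give

$$P\Big\{\sum_tb(X_t)\ge\frac\lambda2\Big\}\ge\frac12,\qquad P\Big\{\sum_tb(X_t)I(b(X_t)\le\eta)\ge\frac\lambda4\Big\}\le\frac14 .$$

So $\sum_tb(X_t)^2\ge\eta\lambda/4$ with probability at least $1/4$. Because $b\ge0$, every sample satisfies

$$\Big\|\sum_tb(X_t)v_t^{\otimes2j}\Big\|^2=\sum_{s,t}b(X_s)b(X_t)\rho_{st}^{2j}\ge\sum_tb(X_t)^2 . \tag{3.6}$$

Take $c_0=\eta/(2048B^3)$. By (2.4),

$$E\|\Gamma_j\|^2\le16B^2H^2S_{2j}\le\eta\lambda/128,$$

so $\|\Gamma_j\|\ge(\eta\lambda)^{1/2}/4$ with probability at most $1/8$. Combining these facts,

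$$P\{\|R^jF[b]\|>(\eta\lambda)^{1/2}/4\}\ge1/8 .$$

In case (i), Lemma 2.1 now gives $E|F[b]|\ge(\eta\lambda)^{1/2}/64$. In case (ii), two applications of (2.3) give $\|F[b]\|_r\ge(\eta\lambda)^{1/2}/(32C_r^2)$. This proves (3.4). ∎

Under independence $E|f_T-Ef_T|\le C\min\{1,(TH)^{-1/2}\}$. Part (i) thus determines, up to a constant factor, the least mean absolute deviation over all correlation matrices. Its second term shows that large correlations are harmful whatever their signs, as [16] found for the variance at $z=0$.

**COROLLARY 3.1.** *Under A1.1, A1.2 and A3.1(a) there is $c>0$, depending only on $k$, such that for all $T\ge1$, all $H>0$ and all correlation matrices,*

$$E\int|f_T(z)-f(z)|\,dz\ge cT^{-2/5}.$$

PROOF. The left side is at least $\int|Ef_T-f|$. Taking Fourier transforms at frequency 1,

$$\int|Ef_T-f|\ge e^{-1/2}\int(1-\cos Hu)k(u)\,du\ge c\min(H^2,1).$$

The last inequality uses Fatou's lemma as $H\to0$, the Riemann–Lebesgue lemma as $H\to\infty$, and continuity and positivity in between. Let $H_0$ be given by Theorem 3.1(i) for $J=[-1/2,1/2]$. The display settles the case $H\ge\min(H_0,T^{-1/5})$. For smaller $H$, integrate the bound of Theorem 3.1(i) over $J$. ∎

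Theorem 3.1 cannot be obtained from a variance bound and a uniform equivalence of moments, for no such equivalence holds under A1.2. Take $X_t=G_1\cos t+G_2\sin t$, $z=0$ and the uniform kernel. As $T\to\infty$,

$$f_T\to(\pi H)^{-1}\arcsin\min\{1,H(G_1^2+G_2^2)^{-1/2}\}.$$

The limit has bounded mean, but its variance is of order $\log(1/H)$.

We have not determined the best constant in (3.1), nor whether (3.2) holds with $r=1$ at $z=\pm1$. Our proof needs $R^2$ at those points, and Lemma 2.1 cannot be iterated.

## 4. The sharp bound when autocorrelations die out

Now fix any $z$, including $\pm1$, let $H=H_T$, and assume

**A4.1** $\{X_t\}$ is a fixed stationary series whose lag-$j$ autocorrelation $\rho_j$ tends to zero as $j\to\infty$.

**A4.2** $TH\to\infty$ and $H^2\log T\to0$ as $T\to\infty$.

Every stationary series with a spectral density satisfies A4.1, including long-memory and band-limited ones. Choose $\delta=\delta_T\to0$ such that $\delta^2/(H^2\log T)\to\infty$, and put $\theta=(1-\delta^2)^{1/2}=e^{-\tau}$. Represent the series as $X_t=\theta X_t^0+\delta X_t^1$, where $X^0$ and $X^1$ are independent copies of it. Define

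$$\xi_T=(TH)^{1/2}(f_T-Ef_T),\qquad \eta_T=E(\xi_T\mid X^0),\qquad V=f(z)\int k^2 .$$

Let $W$ be standard normal and independent of $X^0$. For independent observations the limit law of $\xi_T$ is that of $V^{1/2}W$.

**THEOREM 4.1.** *Under A1.1, A1.2, A4.1 and A4.2,*

$$\sup_x\big|P(\xi_T\le x)-P(\eta_T+V^{1/2}W\le x)\big|\to0 . \tag{4.1}$$

*Consequently, for every $y>0$,*

$$\limsup_{T\to\infty}\ \sup_xP\{(TH)^{1/2}|f_T-x|\le y\}\le P(V^{1/2}|W|\le y). \tag{4.2}$$

PROOF. Inequality (4.2) follows from (4.1) by conditioning on $\eta_T$, because the centred interval has the greatest normal probability among intervals of given length.

By A4.1, $\bar\rho=\sup_{j\ge1}|\rho_j|<1$, since $|\rho_j|=1$ would force $|\rho_{nj}|=1$ for all $n$. By (2.1), for large $T$,

$$\sigma_T^2=\operatorname{Var}\xi_T\ge(K_2^2+K_4^2)S_4/(TH)\ge cHS_4/T .$$

Let $b(x)=k_0((x-z)/H)$ with $k_0$ fixed, bounded and integrable. Then

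$$\sum_{n\ge5}b_n^2S_n\le TH\int k_0^2+CH^2(1-\bar\rho)^{-1}\sum_{s\ne t}|\rho_{st}|^5 .$$

For every $\varepsilon>0$ the last sum is at most $\varepsilon S_4+C_\varepsilon T$. Hence

$$(TH)^{-1}\sum_{n\ge5}b_n^2S_n\le\int k_0^2+o(1+\sigma_T^2). \tag{4.3}$$

By passing to subsequences we may suppose that $\sigma_T$ either tends to infinity or is bounded.

*Case 1: $\sigma_T\to\infty$.* Let $Q_T$ be the sum of the components of $\xi_T$ of order at most 4. By (4.3) and $\theta\to1$, both $\xi_T$ and $P_\tau\xi_T$ differ from $Q_T$ by $o(\sigma_T)$ in $L_2$. Now $\eta_T$ has the law of $P_\tau\xi_T$, and $W=o_p(\sigma_T)$. By (2.2) the distribution functions of $Q_T/\sigma_T$ are uniformly equicontinuous. Both probabilities in (4.1) therefore equal $P(Q_T\le x)+o(1)$, uniformly in $x$.

*Case 2: $\sigma_T$ bounded.* Given $\varepsilon>0$, choose a real $k_1\ne0$ with $\int(k-k_1)^2\le\varepsilon^2$ whose Fourier transform is smooth and supported in $\{A^{-1}\le|\omega|\le A\}$ for some $A>1$. Put

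$$w(x)=k_1((x-z)/H),\qquad \zeta_T=(TH)^{-1/2}\sum_tw(X_t),\qquad V_1=f(z)\int k_1^2 .$$

We claim that, for each integer $m\ge1$,

$$E(\zeta_T^m\mid X^0)\to V_1^{m/2}EW^m\quad\text{in } L_1. \tag{4.4}$$

Choose $\ell$ such that $|\rho_j|\le(1-\bar\rho)/(2mA^2)$ for $j>\ell$. Expand $\zeta_T^m$ as a sum over $(t_1,\dots,t_m)$. Link positions $i,j$ when $|t_i-t_j|\le\ell$, and call the connected components groups. Fourier inversion gives

$$\Big|E\Big\{\prod_iw(X_{t_i})\,\Big|\,X^0\Big\}\Big|\le C\sup_{A^{-1}\le|\omega_i|\le A}\exp\Big(-\frac{\delta^2}{2H^2}\Big\|\sum_i\omega_iv_{t_i}\Big\|^2\Big). \tag{4.5}$$

Suppose some group is a singleton, or a pair with unequal times. Let $i$ be a member of that group with largest $|\omega_i|$. Taking the inner product with $v_{t_i}$ shows that the norm in (4.5) is at least $(1-\bar\rho)/(2A)$. By the choice of $\delta$, (4.5) is then smaller than every negative power of $T$. Such terms are negligible in total.

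There are $O(T^\nu)$ tuples with $\nu$ groups. One representative from each group gives a Gaussian vector whose covariance matrix has eigenvalues at least $1/2$. Its density is bounded, so $E\prod_i|w(X_{t_i})|\le CH^\nu$. These tuples contribute $O((TH)^{\nu-m/2})$ in $L_1$, which is negligible when $\nu<m/2$.

The only remaining tuples are those in which every group is a pair of equal times. This proves (4.4) for odd $m$. For even $m$ there are $EW^m$ pairings. By the same count, each contributes $Y_T^{m/2}+o(1)$ in $L_1$, where $Y_T=(TH)^{-1}\sum_tw(X_t)^2$. The count also shows that $EY_T^m$ is bounded. Finally $EY_T\to V_1$, and by (2.1)

$$\operatorname{Var}Y_T\le C(TH)^{-1}+CT^{-2}\sum_{s\ne t}|\rho_{st}|\to0 .$$

Hence $Y_T^{m/2}\to V_1^{m/2}$ in $L_1$, which proves (4.4).

Every subsequence has a further subsequence along which all the conditional moments converge almost surely. By the method of moments, the conditional distribution function of $\zeta_T$ converges uniformly, in probability, to that of $V_1^{1/2}W$. Since $\eta_T$ is a function of $X^0$,

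$$\sup_x\big|P(\eta_T+\zeta_T\le x)-P(\eta_T+V_1^{1/2}W\le x)\big|\to0 . \tag{4.6}$$

It remains to compare $\xi_T$ with $\eta_T+\zeta_T$. With $B_T=(TH)^{-1/2}F[K-w]$,

$$\xi_T-\eta_T-\zeta_T=B_T-E(B_T\mid X^0)-E(\zeta_T\mid X^0).$$

By (4.5) with $m=1$, $\sup|P_\tau w|=o(T^{-1})$. So the last term tends uniformly to zero, and $w_n=o(T^{-1})$ for $n\le4$. The components of $B_T$ of order at most 4 therefore have total variance at most $2\sigma_T^2+o(1)$. Applying (4.3) with $k_0=k-k_1$,

$$E\{B_T-E(B_T\mid X^0)\}^2\le(1-\theta^8)\{2\sigma_T^2+o(1)\}+\varepsilon^2+o(1)=\varepsilon^2+o(1).$$

Thus $P(|\xi_T-\eta_T-\zeta_T|>\varepsilon^{1/2})\le\varepsilon+o(1)$. With (4.6), this bounds the upper limit of the left side of (4.1) by

$$\varepsilon+\max_{\pm}\sup_x\big|\Phi\{(x\pm\varepsilon^{1/2})/V_1^{1/2}\}-\Phi(x/V^{1/2})\big| .$$

As $\varepsilon\to0$ we have $V_1\to V$, and this bound tends to zero. ∎

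White noise gives equality in (4.2). Integrating the tail probabilities and using Fatou's lemma yields, at every $z$,

$$\liminf_{T\to\infty}\,(TH)^{1/2}E|f_T-f(z)|\ge(2V/\pi)^{1/2}.$$

Under A4.1 and A4.2, therefore, Gaussian dependence cannot improve even the constant in the stochastic error. Example (1.1) shows that the conclusions of both theorems can fail if only the bivariate distributions are Gaussian.

## REFERENCES

[1] Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*, National Bureau of Standards, Washington.

[2] Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $R^n$, *Math. Res. Lett.*, **8**, 233–248.

[3] Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026). Sharp Gaussian divergence and Bernstein–Markov inequalities, arXiv:2609.32851.

[4] Claeskens, G. and Hall, P. (2002). Effect of dependence on stochastic measures of accuracy of density estimators, *Ann. Statist.*, **30**, 431–454.

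[5] Csörgő, S. and Mielniczuk, J. (1995). Density estimation under long-range dependence, *Ann. Statist.*, **23**, 990–999.

[6] Devroye, L. and Penrod, C. S. (1984). Distribution-free lower bounds in density estimation, *Ann. Statist.*, **12**, 1250–1262.

[7] Hall, P., Lahiri, S. N. and Truong, Y. K. (1995). On bandwidth choice for density estimation with dependent data, *Ann. Statist.*, **23**, 2241–2263.

[8] Hart, J. D. (1984). Efficiency of a kernel density estimator under an autoregressive dependence model, *J. Amer. Statist. Ass.*, **79**, 110–117.

[9] Ho, H.-C. (1996). On central and non-central limit theorems in density estimation for sequences of long-range dependence, *Stochastic Process. Appl.*, **63**, 153–174.

[10] Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails, *Stochastics*, **23**, 439–448.

[11] Kesten, H. (1960). Uniform distribution mod 1, *Ann. Math.*, **71**, 445–471.

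[12] Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences*, Wiley, New York.

[13] Lachièze-Rey, R. (2020). Variance linearity for real Gaussian zeros, arXiv:2006.10341.

[14] Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, Berlin.

[15] Ouyang, Y., Spector, D. and Stockdale, C. B. (2026). A dimension-free weak-type (1,1) bound for the vector Riesz transform on $R^n$, arXiv:2608.18068.

[16] Robinson, P. M. (1986). On the consistency and finite-sample properties of nonparametric kernel time series regression, autoregression and density estimators, *Ann. Inst. Statist. Math.*, **38**, A, 539–549.

[17] Wand, M. P. (1992). Finite sample performance of density estimators under moving average dependence, *Statist. Probab. Lett.*, **13**, 109–115.

[18] Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes, *Ann. Statist.*, **30**, 1441–1459.
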